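# How Much Power Does a Large Cross-Section Add? The Detection Boundary of Panel Post-Selection Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel-PoSI (Pelger and Zou, 2022) fits a LASSO to every unit of a panel and admits a covariate when its smallest post-selection $p$-value is small enough. This paper determines how much power the procedure gains from a large cross-section. For every design and sample size, we give two-sided exponential bounds for the distances to the truncation boundaries. They imply a phase transition for the $p$-value. Its lower tail is at most a constant times the uniform tail until the $t$-statistic exceeds the intensity of the boundaries, and it follows a power law thereafter. For Gaussian designs with $J$ covariates, $T$ periods and a moderate standardized penalty $\lambda$, the intensity is $\theta=Je^{-\lambda^2/2}/(\pi\sqrt T)$, and we find the sharp detection boundary of Panel-PoSI. The boundary stays above $\theta$ even for a covariate that affects all of $e^{o(\theta^2)}$ units. Pooling the same $p$-values keeps the error guarantee and detects any fixed fraction of $\theta$ from order $\log J$ affected units, which is optimal under the same conditioning.

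## 1 Introduction

We ask whether a large cross-section makes a covariate easier to find after LASSO selection. Pelger and Zou (2022) select covariates separately for each of $N$ units and attach a truncated-Gaussian $p$-value to each selected coefficient. Their procedure, Panel-PoSI, compares the smallest $p$-value of each covariate with a threshold computed from the selection pattern. It is intended to find weak covariates as well as pervasive ones. They prove control of the family-wise error rate (FWER) and study power numerically.

Ordinary Gaussian testing suggests that more units must help. The largest of $K$ independent $t$-statistics exceeds their mean by about $\sqrt{2\log K}$, and a $t$-statistic of order $\sqrt{\log(NJ)}$ survives a full Bonferroni correction. To see whether this holds after selection, one needs the probability that a non-null post-selection $p$-value falls below a level as small as $1/(NJ)$. Neither exact validity nor a limit distribution determines that probability.

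We obtain it from a finite-sample inequality that holds for every design. Given the selected model and signs, the distances from the test statistic to its two truncation boundaries are bounded by independent exponential laws. A lower bound with the same rates holds up to a quadratic term in the exponent. If both rates are close to a large number $\theta$ and the population $t$-statistic is $\mu$, then

$$
\mathbb P(p\le\alpha)=O(\alpha)\quad\text{if }|\mu|<\theta,\qquad \mathbb P(p\le\alpha)\approx\alpha^{\theta/|\mu|}\quad\text{if }|\mu|>\theta .
$$

In the first case, the extra chances supplied by additional units are cancelled by the multiplicity correction.

For Gaussian designs we compute the rate and the detection boundary. Suppose that each LASSO keeps about $m$ covariates, where $m$ is well above $\sqrt T$ but small relative to $T$. A covariate that affects $K$ units is found when its $t$-statistics are above

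$$
B=\frac{Je^{-\lambda^2/2}}{\pi\sqrt T}\cdot\frac{\log(KJ+Nm)}{\log K},
$$

and it is missed when they are below. The second factor is at least one, so the first is a floor that the cross-section does not lower. When $\lambda$ is fixed and $J/T$ is a small constant, Panel-PoSI misses a covariate with a loading of constant size on every unit, even if there are $e^{o(T)}$ units.

The floor comes from taking a minimum, and it can be removed without changing the $p$-values. We order the units by the location of their truncation intervals and monitor partial sums of the $p$-values. This rule controls the FWER in finite samples. It detects $t$-statistics of size $a\theta$, for any fixed $a\in(0,1)$, from order $a^{-2}\log J$ affected units. No test with the same conditioning and level improves that order.

Section 2 sets up the model. Section 3 contains the results for arbitrary designs, Section 4 the detection boundary, and Section 5 the pooled procedure. Section 6 concludes. All proofs are in the Appendix.

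### 1.1 Related Literature

The truncated-Gaussian $p$-values are due to Lee et al. (2016), and their conditioning is known to be costly. Fithian et al. (2014) describe the cost through leftover Fisher information. Kivaranovic and Leeb (2021) prove that the associated confidence intervals have infinite expected length. Goeman and Solari (2024) compare conditional and unconditional multiple testing. Remedies for a single regression condition on less (Liu et al., 2018; Duy and Takeuchi, 2021) or randomize the selection (Tian and Taylor, 2018).

The closest work is the preprint *Poisson Geometry of Selective Inference in Proportional Dimensions* (arXiv:2612.41785). It develops a Poisson limit theory in which selective intervals are longer than unadjusted ones by a factor proportional to $\sqrt T$ times a boundary intensity. The picture of densely spaced boundaries and the term "boundary intensity" appear there first. Our Theorem 1 needs neither a random design nor a limit, and it controls the far tails that a panel requires. Corollary 1 shows that it upgrades any exponential weak limit for the nearest boundaries to a tail estimate. Within the proportional regime, our explicit formula for the intensity covers only sparse loadings and small $J/T$.

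Detection boundaries for sparse Gaussian means go back to Ingster (1997) and Donoho and Jin (2004). Arias-Castro et al. (2011) treat regression, and Taylor et al. (2016) discuss the power of the selective test at the first LASSO knot. The sparse boundaries in these papers are of square-root-logarithmic size, whereas ours can be a power of $T$. We know of no earlier detection boundary for combinations of LASSO post-selection $p$-values.

Our pooled rule sums $p$-values as in Edgington (1972). Ordering them by side information and monitoring partial sums follows Duan et al. (2020). We add the choice of ordering and the matching bounds on power.

## 2 Panel Model and Post-Selection $p$-Values

We observe a design $X\in\mathbb R^{T\times J}$ and responses $Y^{(n)}=X\beta^{(n)}+\epsilon^{(n)}$ for $n=1,\dots,N$. Each unit is fitted by the weighted LASSO

$$
\hat\beta^{(n)}=\arg\min_b\ \tfrac12\|Y^{(n)}-Xb\|^2+\sum_{i=1}^J\lambda_i|b_i|
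$$

with deterministic penalties $\lambda_i\ge0$. A zero penalty corresponds to an infinite prior weight. The active set is $M^{(n)}$ and its sign vector is $s^{(n)}$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $y^+=\max(y,0)$ coordinatewise.

**ASSUMPTION 1. Gaussian panel.** *The vectors $\epsilon^{(n)}\sim\mathcal N(0,I_T)$ are independent of each other and of $X$. Almost surely, each LASSO solution is unique and has linearly independent active columns.*

The second sentence holds when the design has a density and the penalties are positive (Tibshirani, 2013).

Fix a unit and drop its superscript. Condition on $X$, and let $\mathcal C$ be the event, of positive probability, that the active set and signs equal $(M,s)$. For $j\in M$, put

$$
G=X_M^\top X_M,\qquad v=\frac{X_MG^{-1}\mathbf e_j}{\sqrt{(G^{-1})_{jj}}},\qquad Z=v^\top Y,\qquad \mu=v^\top X\beta,\qquad z=Y-Zv .
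$$

Thus $Z$ is the $t$-statistic of covariate $j$ in the selected model, and $\mu$ is its population value. Given $(\mathcal C,z)$, the law of $Z$ is $\mathcal N(\mu,1)$ truncated to an interval $(V^-,V^+)$ determined by $(\mathcal C,z)$ (Lee et al., 2016). The $p$-value used by Pelger and Zou is

$$
p=\frac{\int_{V^-}^{V^+}\mathbf 1\{|t|\ge|Z|\}\,\phi(t)\,dt}{\int_{V^-}^{V^+}\phi(t)\,dt}. \tag{1}
$$

It is conditionally uniform when $\mu=0$.

Let $\mathcal M$ be the $\sigma$-field generated by $X$ and all the active sets and signs. Let $\mathcal K_j=\{n:j\in M^{(n)}\}$. The hypothesis $H_{0,j}$ states that $\mu_j^{(n)}=0$ for all $n\in\mathcal K_j$. The simultaneity counts, the cohesion coefficient and the resulting levels are

$$
N_j=\sum_{n\in\mathcal K_j}|M^{(n)}|,\qquad \rho^{-1}=\sum_{j:\mathcal K_j\ne\emptyset}\frac{|\mathcal K_j|}{N_j},\qquad \gamma_j=\gamma\rho\frac{|\mathcal K_j|}{N_j},
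$$

where $\gamma\in(0,1)$ is fixed. The $\gamma_j$ sum to $\gamma$. **Panel-PoSI** rejects $H_{0,j}$ when

$$
\min_{n\in\mathcal K_j}p_j^{(n)}\le\frac{\rho\gamma}{N_j}=\frac{\gamma_j}{|\mathcal K_j|}. \tag{2}
$$

Given $\mathcal M$, the units are independent, and each has its law conditional on its own selection event.

## 3 The Tail of a Post-Selection $p$-Value

### 3.1 Boundary Intensities

Let $W_-=Z-V^-$ and $W_+=V^+-Z$ be the distances to the boundaries, and let $D=\operatorname{diag}(s)$. Moving $Y$ in the direction $v$ moves the signed coefficients $D\hat\beta_M$ with velocity

$$
d=\frac{DG^{-1}\mathbf e_j}{\sqrt{(G^{-1})_{jj}}}.
$$

A boundary is reached when any of them hits zero. Put $h_-=d^+$, $h_+=(-d)^+$ and $\xi=DX_M^\top\epsilon$.

**DEFINITION 1. Boundary intensities.** *The lower and upper intensities are $\theta_\pm=\mathbb E[h_\pm^\top\xi\mid\mathcal C]$. We write $\underline\theta=\min(\theta_-,\theta_+)$, and $\kappa$ for the condition number of $G$.*

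**THEOREM 1. Law of the truncation interval.** *Under Assumption 1, $\theta_\pm\ge0$, and for all $w,u\ge0$,*

$$
e^{-\theta_-w-\theta_+u-\kappa\max(w,u)^2/2}\ \le\ \mathbb P(W_->w,\ W_+>u\mid\mathcal C)\ \le\ e^{-\theta_-w-\theta_+u}. \tag{3}
$$

*Moreover, $\nu:=\mathbb E[Z\mid\mathcal C]=\mu+\theta_--\theta_+$, and $\mathbb P(\pm(Z-\nu)>t\mid\mathcal C)\le e^{-t^2/2}$ for $t>0$.*

In particular, the joint survival function is uniformly within $\kappa/(3\underline\theta^2)$ of that of two independent exponential variables. The exponents in (3) agree to first order down to probabilities $\exp(-o(\underline\theta^2/\kappa))$. The same rate therefore governs the bulk and the tail, and a weak limit is enough to identify it.

**COROLLARY 1. Weak limits determine the intensities.** *Consider a sequence of fixed or random designs under Assumption 1, conditional on $j\in M$. Suppose that $\kappa$ is bounded in probability. Suppose also that $\theta W_-$ and $\theta W_+$ each converge in law to a standard exponential variable, for some numbers $\theta\to\infty$. Then $\theta_\pm/\theta\to1$ in probability.*

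### 3.2 A Phase Transition for Small $p$-Values

Call a function $\tilde p$ of $(Z,z)$ *conditionally valid* if $\mathbb P(\tilde p\le\alpha\mid\mathcal C,z)\le\alpha$ for all $\alpha$ when $\mu=0$. This includes (1) and its one-sided and equal-tailed versions.

**THEOREM 2. Lower tail under the alternative.** *Let Assumption 1 hold and let $\alpha\in(0,1)$.*

*(a) For every conditionally valid $\tilde p$ and every $b\in[0,1]$ with $b|\mu|<\underline\theta$,*

$$
\mathbb P(\tilde p\le\alpha\mid\mathcal C)\le\frac{3\,\alpha^b}{(1-b|\mu|/\underline\theta)^2}.
$$

*(b) Let $L=\log(2/\alpha)$ and $t>0$, and suppose that $y=\nu-t\ge\sqrt{2L}$. With $w=y-\sqrt{y^2-2L}$, the $p$-value (1) satisfies*

$$
\mathbb P(p\le\alpha\mid\mathcal C)\ge e^{-\theta_-w-\kappa w^2/2}-e^{-t^2/2}.
$$

Replacing $X_j$ by $-X_j$ gives the version of (b) for negative $\nu$.

To see the transition, let $\theta_\pm/\theta\to1$ and $|\mu|/\theta\to a$ with $\kappa$ bounded. Let $\alpha\to0$ with $\log(1/\alpha)=o(\theta^2)$. For $a<1$, take $b=1$. For $a>1$, take $b$ just below $1/a$ and $t$ a small multiple of $\theta$. This gives

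$$
\mathbb P(p\le\alpha\mid\mathcal C)=\begin{cases}O(\alpha),&a<1,\\ \alpha^{1/a+o(1)},&a>1.\end{cases}
$$

The first case limits Panel-PoSI at every sample size.

**COROLLARY 2. A power bound that does not depend on $N$.** *Let Assumption 1 hold and fix $a\in[0,1)$. Consider the covariates $j$ such that $|\mu_j^{(n)}|\le a\,\underline\theta_j^{(n)}$ for all $n\in\mathcal K_j$. Given $\mathcal M$, Panel-PoSI admits such a covariate with probability at most $3\gamma_j/(1-a)^2$. The expected number of them that it admits is at most $3\gamma/(1-a)^2$.*

## 4 The Detection Boundary

### 4.1 Intensities in Gaussian Designs

In an exactly orthogonal design, one of $h_\pm$ vanishes and $\underline\theta=0$. Independent covariates, as in the simulations of Pelger and Zou, behave differently. Their sample correlations are only of order $T^{-1/2}$, but every selected covariate contributes to the intensity. For a common penalty $\lambda$, define

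$$
m=2J\bar\Phi(\lambda),\qquad \theta=\frac{Je^{-\lambda^2/2}}{\pi\sqrt T},\qquad \zeta=\lambda^3\sqrt{m/T}.
$$

**ASSUMPTION 2. Gaussian design.** *As $T\to\infty$:*

*(a) The entries of $X$ are independent $\mathcal N(0,1/T)$, and all penalties equal $\lambda\ge1$.*

*(b) Each $\beta^{(n)}$ is deterministic with at most $s_0$ nonzero entries, where $s_0$ is fixed.*

*(c) $Nm/J\to\infty$ and $\log(NJ)=o(\theta^2)$.*

In this normalization, loadings are on the scale of $t$-statistics. A statement holds *for small $\zeta$* if it holds whenever $\zeta\le\zeta_0$, where $\zeta_0>0$ depends only on $s_0$ and the constants fixed in that statement. This is automatic if $\zeta\to0$.

One example is $J\asymp T$ and $\lambda^2=2u\log J$ with $0<u<1/2$, where $N\ge J$ grows polynomially. It meets the growth rates assumed by Pelger and Zou and has $\theta\asymp T^{1/2-u}$. Another is a fixed $\lambda$ and a small constant $J/T$, with $N\to\infty$ and $\log N=o(T)$. Then $\theta\asymp\sqrt T$.

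**THEOREM 3. Intensity formula.** *Let Assumptions 1 and 2 hold and fix $\delta\in(0,1)$. There are constants $C=C(s_0)$ and $c=c(s_0,\delta)>0$ such that the following holds for small $\zeta$ and large $T$. For each unit and each $j$, with probability at least $1-e^{-c\theta^2}$,*

$$
m/C\le|M|\le Cm,\qquad |\hat\beta_j-\beta_j|\le\delta\theta,
$$

*and, if $j\in M$,*

$$
\kappa\le2,\qquad |\theta_\pm-\theta|\le\delta\theta,\qquad |\mu-\beta_j|\le\delta(|\beta_j|+\theta).
$$

By Assumption 2(c), these conclusions hold for all units at once with probability tending to one.

### 4.2 Weak and Pervasive Covariates

Fix a covariate $j$. Call unit $n$ *affected* if $\beta_j^{(n)}\ne0$, and let $K$ be the number of affected units.

**THEOREM 4. Sharp detection boundary of Panel-PoSI.** *Let Assumptions 1 and 2 hold, let $K\to\infty$, and put*

$$
B=\theta\,\frac{\log(KJ+Nm)}{\log K}.
$$

*Fix $\delta\in(0,1)$. For small $\zeta$:*

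*(a) If $|\beta_j^{(n)}|\le(1-\delta)B$ for all units, Panel-PoSI rejects $H_{0,j}$ with probability tending to zero.*

*(b) If $|\beta_j^{(n)}|\ge(1+\delta)B$ for all affected units, it rejects with probability tending to one.*

Since $B\ge\theta$, no cross-section allowed by Assumption 2 reveals a covariate whose $t$-statistics are below $(1-\delta)\theta$. For covariates of unit variance and noise of variance $\sigma^2$, this floor corresponds to a loading of

$$
\frac{\sigma}{\pi}\,\frac JT\,e^{-\lambda^2/2}.
$$

It does not shrink with the sample size if $J/T$ and $\lambda$ are fixed. Weak covariates face a multiple of the floor. For fixed $\lambda$, $N=J$ and $K=N^u$, the boundary is asymptotic to $2\theta/u$.

For comparison, suppose that $J\le T/2$. The full-model OLS statistic is then conditionally normal with variance one and mean distributed as $\beta_j(\chi^2_{T-J+1}/T)^{1/2}$. A Bonferroni correction over all $NJ$ coefficients therefore finds the covariate if a single unit has $|\beta_j^{(n)}|\ge3\sqrt{\log(NJ)}$. This threshold is $o(\theta)$.

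## 5 Pooling across the Cross-Section

Below the floor, a non-null $p$-value is rarely tiny, but its mean is less than $1/2$. A sum can detect this shift if unaffected units do not dilute it. The truncation intervals identify which units to use. They are short, and they lie far from zero for affected units. Because they belong to the conditioning information, using them does not change the null distribution.

**PROCEDURE 1. Pooled Panel-PoSI.** *For every $j$ with $\mathcal K_j\ne\emptyset$:*

1. *Order the units in $\mathcal K_j$ by decreasing distance of $(V^-,V^+)$ from zero, breaking ties by index. Let $p_{(1)},p_{(2)},\dots$ be their $p$-values in this order.*
2. *Reject $H_{0,j}$ if, for some $l\in\{1,\dots,|\mathcal K_j|\}$,*

$$
\sum_{i=1}^l\Big(\frac12-p_{(i)}\Big)\ge\sqrt{\frac l2\log\frac{l(l+1)}{\gamma_j}}. \tag{4}
$$

Let $\mathcal F_j$ be generated by $\mathcal M$, the vectors $z_j^{(n)}$ for $n\in\mathcal K_j$, and the responses of all other units. Both (2) and (4) have level $\gamma_j$ conditional on $\mathcal F_j$.

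**THEOREM 5. Validity and optimality of pooling.**

*(a) Under Assumption 1, Procedure 1 has FWER at most $\gamma$ conditional on $\mathcal M$.*

*Now add Assumption 2 and fix $a\in(0,1)$. There is an absolute constant $C_*$ such that the following holds for small $\zeta$.*

*(b) Suppose that $K\ge C_*a^{-2}\log J$ and that all affected units have $|\beta_j^{(n)}|\ge a\theta$. Then Procedure 1 rejects $H_{0,j}$ with probability tending to one.*

*(c) Suppose that $j$ is the only covariate with nonzero loadings, that $K\le\frac1{16}a^{-2}\log J$, and that all $|\beta_j^{(n)}|\le a\theta$. Then every test of $H_{0,j}$ with level $\gamma_j$ conditional on $\mathcal F_j$ rejects with probability tending to zero.*

The procedure does not use $a$ or $K$. The number of affected units that it needs does not depend on $N$.

## 6 Conclusion

The value of a large cross-section for Panel-PoSI depends on the ratio of the $t$-statistic to the boundary intensity. When the ratio stays below one, the power is bounded independently of $N$ in every design. In Gaussian designs, the power-law tail above one gives a sharp detection boundary, and pooling the same $p$-values reaches below the floor with the optimal order of affected units.

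Our results assume independent units, known noise variance, a deterministic penalty and conditioning on signs. Theorems 3 and 4 and the power statements of Theorem 5 also require small $\zeta$ and $\theta^2\gg\log(NJ)$. They do not cover penalties large enough to leave fewer than about $\sqrt T$ active covariates.

## Appendix A. Proofs for Arbitrary Designs

### A.1 Proof of Theorem 1

Let $x=DG^{-1}(X_M^\top Y-D\lambda_M)$ and $H=DGD$. By the KKT conditions, $\mathcal C$ equals, up to a null set, the intersection of $\{x>0\}$ with an event determined by the component of $Y$ orthogonal to the columns of $X_M$ (Lee et al., 2016; Pelger and Zou, 2022, Lemma A.2). That component is independent of $(x,\xi)$ and is unchanged when $Y$ moves along $v$.

Replacing $Y$ by $Y+tv$ replaces $x$ by $x+td$. Since $h_-$ and $h_+$ have disjoint supports, on $\mathcal C$ we have

$$
\{W_->w,\ W_+>u\}=\{x>wh_-+uh_+\}. \tag{5}
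$$

Before conditioning, $x$ is Gaussian with covariance $H^{-1}$, and $H(x-\mathbb Ex)=\xi$. Shifting its density gives, for every $h\in\mathbb R^M$,

$$
F(h):=\frac{\mathbb P(x>h)}{\mathbb P(x>0)}=e^{-h^\top Hh/2}\,\mathbb E\big[e^{-h^\top\xi}\mid\mathcal C\big]. \tag{6}
$$

Put $\bar\xi=\mathbb E[\xi\mid\mathcal C]$, so that $\nabla\log F(0)=-\bar\xi$. As $F$ decreases in each coordinate, $\bar\xi\ge0$ and hence $\theta_\pm\ge0$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log F$ is concave and lies below its tangent plane at zero. Together with Jensen's inequality in (6), this gives

$$
e^{-h^\top\bar\xi-h^\top Hh/2}\le F(h)\le e^{-h^\top\bar\xi}. \tag{7}
$$

Take $h=wh_-+uh_+$. Since $d^\top Hd=1$ and $\|h\|\le\max(w,u)\|d\|$, we have $h^\top Hh\le\kappa\max(w,u)^2$. Now (5) and (7) prove (3).

Finally, $Z-\mu=d^\top\xi$ and $d=h_--h_+$, which gives the formula for $\nu$. Taking $h=-td$ in (6) and in the upper bound of (7) gives $\mathbb E[e^{t(Z-\nu)}\mid\mathcal C]\le e^{t^2/2}$ for all real $t$. The Chernoff bound completes the proof. ∎

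### A.2 Proof of Corollary 1

Averaging (3) over designs and selection events gives, for each $t>0$,

$$
\big|\mathbb P(\theta W_\pm>t)-\mathbb Ee^{-t\theta_\pm/\theta}\big|\le\mathbb E\min\{1,\kappa t^2/(2\theta^2)\}\to0.
$$

The Laplace transform of $\theta_\pm/\theta$ thus converges to $e^{-t}$, the transform of the constant one. ∎

### A.3 Proof of Theorem 2 and Corollary 2

(a) The length $W=W_-+W_+$ is determined by $(\mathcal C,z)$. Given $(\mathcal C,z)$, the likelihood ratio of $\mu$ against $0$ is $e^{\mu Z}$ divided by an average of $e^{\mu t}$ over $(V^-,V^+)$. It is therefore at most $e^{|\mu|W}$, and

$$
\mathbb P(\tilde p\le\alpha\mid\mathcal C,z)\le\min\{1,\alpha e^{|\mu|W}\}\le\alpha^be^{b|\mu|W}.
$$

If $\underline\theta W>t$, then some integer $l\in[0,t]$ has $\underline\theta W_->l$ and $\underline\theta W_+>t-l-1$. Hence (3) gives

$$
\mathbb P(\underline\theta W>t\mid\mathcal C)\le(t+1)e^{1-t}. \tag{8}
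$$

For $r=b|\mu|/\underline\theta<1$, integration yields

$$
\mathbb E[e^{r\underline\theta W}\mid\mathcal C]\le1+er\big[(1-r)^{-2}+(1-r)^{-1}\big]\le e(1-r)^{-2}.
$$

(b) Suppose that $Z\ge y$ and $W_->w$. Then $Z-w\ge0$. The numerator of (1) is at most $2\bar\Phi(Z)$, and the denominator exceeds the numerator by at least $\bar\Phi(Z-w)-\bar\Phi(Z)$. Using $\bar\Phi(u+w)\le e^{-uw-w^2/2}\bar\Phi(u)$, we obtain

$$
p\le\frac{2\bar\Phi(Z)}{\bar\Phi(Z-w)}\le2e^{-Zw+w^2/2}\le2e^{-yw+w^2/2}=\alpha .
$$

Theorem 1 gives the stated lower bound for $\mathbb P(W_->w\mid\mathcal C)-\mathbb P(Z<y\mid\mathcal C)$.

For Corollary 2, apply (a) with $b=1$ and $\alpha=\gamma_j/|\mathcal K_j|$. If $\underline\theta=0$, then $\mu=0$ and the bound follows from validity. Sum over $n\in\mathcal K_j$ and then over $j$. ∎

## Appendix B. Proof of Theorem 3

Here $c$, $C$ and the constants in $O(\cdot)$ depend only on $s_0$. Fix a small $\eta>0$ and assume $\zeta\le\eta^2$. Call an event *negligible* if its probability is eventually at most $e^{-c'\theta^2}$ for some $c'=c'(s_0,\eta)>0$.

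Since $\bar\Phi(\lambda)\asymp\phi(\lambda)/\lambda$,

$$
\theta\asymp\frac{m\lambda}{\sqrt T}=\frac{\zeta\sqrt m}{\lambda^2},\qquad \frac{\theta}{\sqrt T}\asymp\frac{\zeta^2}{\lambda^5},\qquad \log\frac Jm\le C\lambda^2. \tag{9}
$$

Events of probability $e^{-c\eta^2m}$ are therefore negligible. As $\theta\to\infty$, both $\lambda^2$ and $\log T$ are eventually at most $2\log J=o(\theta^2)$.

Put

$$
S=\operatorname{supp}(\beta)\cup\{j\},\qquad \Gamma=X^\top X,\qquad g=X^\top\epsilon,\qquad r=X^\top X_j,\qquad \tau=\eta/\lambda,
$$

and let $\operatorname{soft}(y)=\operatorname{sign}(y)(|y|-\lambda)^+$.

**Step 1: A regular event.** Let $\mathcal E$ be the event on which the following five statements hold.

(i) $\max_{i\in S}|g_i|\le\eta\theta$.

(ii) The set $A_0=\{i\notin S:|g_i|>\lambda-1/\lambda\}$ has at most $C_0m$ elements. At least $cm$ indices $i\notin S$ have $|g_i|>\lambda+1/\lambda$. Also, $\sum_{i\notin S}\operatorname{soft}(g_i)^2\le Cm$.

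(iii) For both signs and for $u\in\{\lambda-\tau,\lambda+\tau\}$,

$$
\sum_{i\notin S}f_i^\pm(u)=(1+O(\eta))\theta,\qquad\text{where } f_i^\pm(u)=(\pm r_ig_i)^+\mathbf 1\{|g_i|>u\}.
$$

(iv) $\big|\sum_{i\notin S}r_i\operatorname{soft}(g_i)\big|\le C\eta\theta$.

(v) With $k=\lceil(C_0+2)m\rceil$ and $\Delta=C_1\lambda\sqrt{m/T}=C_1\zeta/\lambda^2$, we have $\|\Gamma_{AA}-I\|_{\rm op}\le\Delta$ whenever $|A|\le3k$.

We show that $\mathcal E^c$ is negligible for suitable constants. Gaussian and chi-square tail bounds give (i), together with

$$
\big|\|\epsilon\|^2/T-1\big|\le\theta/\sqrt T,\qquad \big|\|X_j\|^2-1\big|\le\theta/\sqrt T,
$$

outside a negligible event. Condition on such $(\epsilon,X_S)$. The pairs $(g_i,r_i)$, $i\notin S$, are independent and identically distributed centered Gaussian vectors. Write $r_i=\omega g_i+\tilde r_i$, where $\omega=g_j/\|\epsilon\|^2=O(\theta/T)$. Then $\tilde r_i$ is independent of $g_i$, and both $g_i$ and $\sqrt T\tilde r_i$ have variance $1+O(\zeta^2/\lambda^5)$.

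For $|u-\lambda|\le1/\lambda$, we have $\mathbb P(|g_i|>u)\asymp m/J$. Given $|g_i|>u$, the overshoot exceeds $t$ with probability at most $e^{-t^2/3}$. In particular, $\mathbb E\exp(\operatorname{soft}(g_i)^2/4)\le1+Cm/J$. Chernoff bounds give (ii) with failure probability $O(e^{-cm})$.

The mean of the sum in (iii) is

$$
(J-|S|)\cdot\tfrac12\,\mathbb E|\tilde r_i|\cdot\mathbb E\big[|g_i|\mathbf 1\{|g_i|>u\}\big]+O(|\omega|m\lambda^2)
=(1+O(\eta))\,J\sqrt{\frac2{\pi T}}\,\phi(\lambda)+O(\zeta^2\theta),
$$

and $J\sqrt{2/(\pi T)}\,\phi(\lambda)=\theta$. The overshoot bound also gives $\mathbb E(\sqrt Tf_i^\pm(u))^l\le l!\,(C\lambda)^l\,m/J$ for $l\ge2$. By Bernstein's inequality, a deviation of $\eta\theta$ has probability at most $2e^{-c\eta^2m}$. This proves (iii).

For (iv), condition further on $g$ satisfying (ii). The sum $\sum\tilde r_i\operatorname{soft}(g_i)$ is centered Gaussian with variance $O(m/T)=O(1)$. It therefore exceeds $\eta\theta$ in absolute value only on a negligible event. The remaining term is $O(|\omega|\lambda m)=O(\zeta^2\theta)$.

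Statement (v) is the usual restricted isometry bound (Candès and Tao, 2005). The singular values of $X_A$ lie within $\sqrt{|A|/T}+t$ of one with probability at least $1-2e^{-Tt^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By (9), there are at most $e^{Cm\lambda^2}$ sets with $|A|\le3k$. A union bound with $t$ a large multiple of $\lambda\sqrt{m/T}$ proves (v).

Steps 2 to 4 are deterministic on $\mathcal E$. Note that $\Delta\sqrt m\asymp\theta$.

**Step 2: The LASSO solution.** We use iterative soft thresholding (Daubechies et al., 2004). Set $b^0=\beta$ and

$$
q^t=(\Gamma-I)(\beta-b^t),\qquad b^{t+1}=\operatorname{soft}(\beta+g+q^t).
$$

We claim that $|S\cup\operatorname{supp}(b^t)|\le k$ and $\|b^t-\beta\|\le R:=C_2\sqrt m$ for all $t$.

Suppose this holds for $t$. By (v), $\|q_A^t\|\le\Delta R$ for $|A|\le2k$. Since $\lambda^2\Delta^2R^2\le C\zeta^2m<k$, at most $C\zeta^2m$ coordinates have $|q_i^t|>1/\lambda$. The support of $b^{t+1}$ lies in the union of these coordinates with $S$ and $A_0$, and this union has at most $k$ elements. Furthermore,

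$$
\|b^{t+1}-\beta\|\le\sqrt{|S|}\,(\lambda+\eta\theta)+\|\operatorname{soft}(g_{S^c})\|+\Delta R\le R
$$

for large $C_2$ and small $\eta$. This proves the claim.

Any three consecutive iterates have joint support of size at most $3k$. Thus (v) gives $\|b^{t+1}-b^t\|\le\Delta\|b^t-b^{t-1}\|$, and the iterates converge. The limit satisfies $b=\operatorname{soft}(b+X^\top(Y-Xb))$, which is the KKT condition, so it equals $\hat\beta$. With $q=(\Gamma-I)(\beta-\hat\beta)$, we obtain

$$
\hat\beta=\operatorname{soft}(\beta+g+q),\qquad |S\cup M|\le k,\qquad \|q_A\|\le C\theta\ \text{ for }|A|\le2k. \tag{10}
$$

By (ii), $|M|\ge cm-C\zeta^2m\ge cm/2$. By (v), $\kappa\le2$. From now on let $A=(M\cup A_0)\setminus S$, so that $\|r_A\|\le\Delta$ and $\|q_A\|\le C\theta$.

**Step 3: The coefficient and its target.** By (10), $|\hat\beta_i-\beta_i|\le\lambda+|g_i|+|q_i|\le C\theta$ for $i\in S$. For $i\notin S$, the difference $\hat\beta_i-\operatorname{soft}(g_i)$ is at most $|q_i|$ in absolute value and vanishes outside $A$. Hence, by (iv),

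$$
q_j=\sum_{i\in S}(\Gamma-I)_{ji}(\beta_i-\hat\beta_i)-\sum_{i\notin S}r_i\hat\beta_i
=-\sum_{i\notin S}r_i\operatorname{soft}(g_i)+O(\Delta\theta)=O(\eta\theta).
$$

It follows that $|\hat\beta_j-\beta_j|\le C\eta\theta$.

If $j\in M$, then

$$
\mu=\frac{\beta_j}{\sqrt{(G^{-1})_{jj}}}+\sum_{i\in S\setminus M}\beta_i\,v^\top X_i .
$$

Here $(G^{-1})_{jj}=1+O(\Delta)$, and each omitted covariate has $|\beta_i|\le C\theta$ and $|v^\top X_i|\le C\Delta$. Thus $|\mu-\beta_j|\le C\Delta(|\beta_j|+\theta)$.

**Step 4: The variables $h_\pm^\top\xi$.** Let $j\in M$. In operator norm, $G^{-1}=I-(G-I)+O(\Delta^2)$. The vector $(d_i+s_ir_i)_{i\in M\setminus\{j\}}$ therefore has norm $O(\Delta^2)$. By (ii), $\|g_{M\setminus S}\|\le C\lambda\sqrt m$, and $\Delta^2\lambda\sqrt m=O(\zeta\theta)$. Using (i) for the coordinates in $S$, we get

$$
h_\pm^\top\xi=\sum_{i\notin S}\psi_i^\pm+O(\eta\theta), \tag{11}
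$$

where $\psi_i^\pm=(\pm s_ir_i)^+s_ig_i$ for $i\in M$ and $\psi_i^\pm=0$ otherwise.

For $i\notin S$, we claim that

$$
f_i^\pm(\lambda+\tau)-\frac{4\lambda}\tau|r_iq_i|\le\psi_i^\pm\le f_i^\pm(\lambda-\tau)+\frac{4\lambda}\tau|r_iq_i|. \tag{12}
$$

There are three cases.

- If $|q_i|\le\tau$, then $|g_i|>\lambda+\tau$ implies $i\in M$. Also, $i\in M$ implies $|g_i|>\lambda-\tau$ and $s_i=\operatorname{sign}(g_i)$. So (12) holds without the error terms.
- If $|q_i|>\tau$ and $|g_i|>\lambda+|q_i|$, then $\psi_i^\pm$ and both values of $f_i^\pm$ coincide.
- Otherwise $|g_i|\le\lambda+|q_i|\le2\lambda|q_i|/\tau$, and all three quantities are at most $|r_ig_i|$ in absolute value.

All three quantities vanish outside $A$. The error terms sum over $A$ to at most

$$
\frac{4\lambda^2}{\eta}\|r_A\|\,\|q_A\|\le\frac{C\zeta\theta}{\eta}\le C\eta\theta.
$$

Combining (iii), (11) and (12) gives $h_\pm^\top\xi=(1+O(\eta))\theta$.

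**Step 5: Conditional means.** Let $\mathcal G$ be the event that $j\in M$ and $\kappa\le2$. It is determined by $(X,M,s)$. Put $\Xi=|h_\pm^\top\xi-\theta|\,\mathbf 1_{\mathcal G}$. Then $\Xi\le C\eta\theta$ on $\mathcal E$. Since $h_\pm^\top Hh_\pm\le\kappa$, we also have $\Xi\le2\|\epsilon\|+\theta$ everywhere. By the Cauchy–Schwarz inequality and $\log T=o(\theta^2)$,

$$
\mathbb E[\Xi\mathbf 1_{\mathcal E^c}]\le C\sqrt{T\,\mathbb P(\mathcal E^c)}\le e^{-c'\theta^2}.
$$

Markov's inequality shows that $\mathbb E[\Xi\mathbf 1_{\mathcal E^c}\mid X,M,s]\le\eta\theta$ outside a negligible event. There, $|\theta_\pm-\theta|\le C\eta\theta$ on $\mathcal G$. Choosing $\eta$ small in terms of $\delta$ and $s_0$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

We first evaluate the multiplicity adjustment. Constants may now also depend on $\gamma$.

**Lemma C.1. Size of the adjustment.** *Under Assumptions 1 and 2 and for small $\zeta$, with probability tending to one,*

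$$
c/J\le\gamma_j\le C/J\qquad\text{and}\qquad|\mathcal K_j|\ge cNm/J.
$$

*Moreover, $|\mathcal K_j|\le K+O_P(Nm/J)$.*

**Proof.** By Appendix B, Markov's inequality and a union bound, with probability tending to one $X$ satisfies (v) and

$$
\max_n\mathbb P(|M^{(n)}|>k\mid X)\le J^{-2}.
$$

Fix such an $X$, a unit and a covariate $i$. Suppose that the responses $Y$ and $Y+tX_i/\|X_i\|$ both give active sets of size at most $k$ that omit $i$. Let $h$ be the difference of the two solutions. Monotonicity of the subdifferential in the KKT conditions gives $\|Xh\|\le|t|$, so $\|h\|\le|t|/\sqrt{1-\Delta}$. Subtracting the two KKT conditions for coordinate $i$ gives

$$
2\lambda\ge|t|\,\|X_i\|-|X_i^\top Xh|\ge|t|\sqrt{1-\Delta}-\Delta\|h\|\ge(1-2\Delta)|t|.
$$

Thus the set $\{i\notin M,\ |M|\le k\}$ has diameter at most $2\lambda/(1-2\Delta)$ on every line parallel to $X_i$. Among intervals of a given length, the centered one has the largest Gaussian measure. Since $\Delta\lambda^2=O(\zeta)$,

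$$
\mathbb P(i\in M\mid X)\ge2\bar\Phi\Big(\frac\lambda{1-2\Delta}\Big)-J^{-2}\ge\frac{cm}J.
$$

The units are independent given $X$, and $Nm/J\to\infty$. Chernoff's inequality therefore gives the lower bound on $|\mathcal K_j|$. Each $\mathcal K_i$ is empty with conditional probability at most $e^{-cNm/J}$, so at least $J/2$ of them are nonempty with probability tending to one. By Theorem 3, all nonempty $\mathcal K_i$ have $|\mathcal K_i|/N_i\asymp1/m$. Hence $\rho^{-1}\asymp J/m$ and $\gamma_j\asymp1/J$.

Finally, the covariates with zero loading for a given unit are exchangeable. An unaffected unit thus has $\mathbb P(j\in M)\le\mathbb E|M|/(J-s_0)\le Cm/J$. Markov's inequality gives the last claim. ∎

Put $Q=KJ+Nm$. Apply Theorem 3 to all units, with an accuracy $\delta'$ that is small in terms of $\delta$. We condition on $\mathcal M$ and work on the event where its conclusions and those of Lemma C.1 hold. Let $\alpha=\gamma_j/|\mathcal K_j|$.

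**Part (a).** Unaffected units in $\mathcal K_j$ have $|\mu|\le\underline\theta/2$. By Theorem 2(a) with $b=1$, their total contribution to the rejection probability is at most $12\gamma_j\to0$.

Affected units in $\mathcal K_j$ have $|\mu|/\underline\theta\le(1-\delta/2)B/\theta$. Let $K'\le K$ be their number, so that $\alpha\le C/(K'J+Nm)$. Choose

$$
b=\min\Big\{1,\ \frac{\theta}{(1-\delta/4)B}\Big\}.
$$

Then $b|\mu|/\underline\theta\le(1-\delta/2)/(1-\delta/4)<1$. The function $y\mapsto y(yJ+Nm)^{-b}$ is increasing, so Theorem 2(a) bounds their contribution by

$$
C_\delta K'(K'J+Nm)^{-b}\le C_\delta KQ^{-b}\le C_\delta\max\big\{J^{-1},\,K^{1-1/(1-\delta/4)}\big\}\to0.
$$

**Part (b).** Every affected unit selects $j$, because $|\hat\beta_j-\beta_j|\le\delta'\theta$. By Lemma C.1, we may assume that $L=\log(2/\alpha)\le(1+\delta')\log Q$.

Consider an affected unit, with positive loading by symmetry. Apply Theorem 2(b) with $t=\delta'\theta$. Then $y\ge(1+\delta/3)B$. Since $L=o(\theta^2)$, we have $w=(1+o(1))L/y$ uniformly over units. For small $\delta'$ and large $T$,

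$$
\theta_-w\le(1-\delta/8)\log K,\qquad \kappa w^2=O\big((\log K)^2/\theta^2\big)=o(\log K),\qquad e^{-t^2/2}=o(1/K).
$$

Each affected unit therefore has $p\le\alpha$ with conditional probability at least $K^{-1+\delta/10}$. By conditional independence, the probability of no rejection is at most $\exp(-K^{\delta/10})\to0$. ∎

## Appendix D. Proof of Theorem 5

**Part (a).** The truth of $H_{0,j}$, the ordering and $\gamma_j$ are all determined by $\mathcal F_j$. If $H_{0,j}$ is true, the $p$-values are independent and uniform given $\mathcal F_j$. By Hoeffding's inequality, (4) has conditional probability at most $\gamma_j/(l(l+1))$. Sum over $l$, take the expectation given $\mathcal M$, and sum over $j$.

For the other two parts, apply Theorem 3 with accuracy $\delta=a/100$. Condition on $\mathcal M$, on the event where its conclusions hold for all units and those of Lemma C.1 hold.

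**Part (b).** All affected units belong to $\mathcal K_j$. By Theorem 1 and $\log N=o(\theta^2)$, with probability tending to one every unit in $\mathcal K_j$ has $|Z-\nu|\le\delta\theta$ and $W\le\delta\theta$. Also $|\nu-\mu|\le2\delta\theta$. The intervals of unaffected units are then within $4\delta\theta$ of zero, while those of affected units are at distance at least $a\theta/2$. So the affected units occupy the first $K$ positions.

Consider an affected unit, with $\mu\ge a\theta/2$ by symmetry. Let $p^\circ$ and $U$ be the upper-tail probabilities of $Z$ under the truncated normal laws with parameters $0$ and $\mu$, respectively. Then $U$ is uniform, and $p=p^\circ$ on the event just described. With $f(t)=e^{-(Z-\mu)t-t^2/2}$,

$$
\frac{p^\circ}{1-p^\circ}=\frac{\int_0^{W_+}e^{-\mu t}f(t)\,dt}{\int_{-W_-}^0e^{-\mu t}f(t)\,dt}\le\frac U{1-U}\cdot\frac1{1+\mu\bar t}, \tag{13}
$$

where $\bar t$ is the mean of $|t|$ under the density proportional to $f$ on $(-W_-,0)$. In particular, $p^\circ\le U$.

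By Theorem 1, the event $\{W_->1/\theta,\ |Z-\mu|\le\theta\}$ has probability at least $e^{-1-\delta}-o(1)>1/3$. On it, $\log f$ varies by at most $3/2$ over $(-1/\theta,0)$. Restricting to this subinterval can only lower the mean of $|t|$, so $\bar t\ge e^{-3/2}/(2\theta)$ and $\mu\bar t\ge a/20$. Then (13) gives

$$
U-p^\circ\ge\frac a{21}\,U(1-U).
$$

With probability at least $1/6$, this event occurs and $U\in[1/12,11/12]$. Hence $\mathbb E[\tfrac12-p^\circ\mid\mathcal M]\ge c_1a$ for an absolute constant $c_1>0$.

By independence and Chebyshev's inequality, the left side of (4) at $l=K$ exceeds $c_1aK/2$ with probability tending to one. The right side is at most

$$
\sqrt{\tfrac K2\big(\log J+2\log(K+1)+C\big)}.
$$

This is eventually smaller if $K\ge4c_1^{-2}a^{-2}\log J$.

**Part (c).** Given $\mathcal F_j$, the remaining data are the independent truncated normal variables $Z_n$, $n\in\mathcal K_j$. Unaffected units have $\mu_n=0$.

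Let $\chi_n$ be the null cumulant generating function of $Z_n$, and let $W_n$ be the length of its interval. Then $\chi_n''\le W_n^2/4$, as it is the variance of a law on that interval. The null second moment of the likelihood ratio for unit $n$ is therefore

$$
\exp\{\chi_n(2\mu_n)-2\chi_n(\mu_n)\}\le\exp(\mu_n^2W_n^2/4).
$$

By the Cauchy–Schwarz inequality, any test $\varphi$ of conditional level $\gamma_j$ satisfies

$$
\mathbb E[\varphi\mid\mathcal F_j]^2\le\gamma_j\exp\Big(\sum_n\mu_n^2W_n^2/4\Big).
$$

Affected units have $|\mu_n|\le2a\underline\theta_n$. By (3), $\mathbb E[(\underline\theta_nW_n)^2\mid\mathcal M]\le8$, and by (8) the fourth moments are bounded. Given $\mathcal M$, the sum in the exponent thus has mean at most $8a^2K\le\frac12\log J$ and variance $O(\log J)$. It is at most $\frac34\log J$ with probability tending to one. Since $\gamma_j\le C/J$, the rejection probability tends to zero. ∎
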